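\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ke}{\mathcal{K}^{\mathrm{e}}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\kd}{\mathbf{k}_{\mathrm{d}}}
\newcommand{\longthmtitle}[1]{\mbox{}\textit{(#1):}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Safety from Combinatorial Control Barrier Functions:
A Proof by Difference Quotients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

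\begin{abstract}
This paper gives an elementary proof of the safety theorem of Ong, Lee,
Molnar, Panagou, and Ames for combinatorial control barrier functions
(CBFs), which keep at least $r$ out of $p$ constraints satisfied. The
setting is theirs: continuous control-affine dynamics and continuously
differentiable constraints. We show that a continuous controller meeting
the barrier conditions on a neighborhood of the safe set keeps solutions
in that set for as long as they exist, and that strict feasibility makes
the safety filter of a continuous nominal controller continuous near the
set. We also recover the rate bounds on the sorted constraints, after
correcting a reversed index range. One identity between difference
quotients replaces all nonsmooth analysis, and the only cited result we
use is the classical existence theorem for differential equations. The
same proof covers nested compositions.
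\end{abstract}

\begin{IEEEkeywords}
Control barrier functions, Set invariance, Constrained control,
Nonlinear systems
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{afety} requirements for autonomous systems often leave a
choice of which constraints to meet. A team of robots, for example, may
have to keep any $r$ of its $p$ members inside a region. Control barrier
functions (CBFs)~\cite{ames} turn state constraints into inequalities on
the input, to be enforced by a quadratic program (QP). Ong, Lee, Molnar,
Panagou, and Ames~\cite{source} showed that $p$ such inequalities suffice
for a $p$-choose-$r$ requirement, if each is written relative to the
$r$-th largest constraint value, called the pivot. Their main
result~\cite[Thm.~1]{source} gives invariance of the safe set, rate bounds
on the sorted constraints, and continuity of the QP controller.

The pivot is not differentiable, and the existing proofs address this with
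nonsmooth analysis. The proof in~\cite{source} computes a generalized
gradient, applies Clarke's chain rule~\cite{clarke}, and invokes the
nonsmooth barrier theorem of~\cite{glotfelter}. It takes continuity of the
controller from parametric optimization~\cite{mestres}. The later
extension~\cite{safespace} also goes through generalized gradients
and~\cite{glotfelter,mestres}. For Boolean compositions, other works
exploit piecewise smoothness~\cite{boolean,wiltz}. Closest in spirit to
ours is~\cite{kamaldar}, which reasons directly with active constraints.
It treats conjunctions under locally Lipschitz feedback by a pigeonhole
argument and the comparison lemma, and it treats formulas in conjunctive
form under an enforcement rule different from that of~\cite{source}.

In this paper, we prove the theorem of~\cite{source} without
differentiating the pivot in the state and without integrating a
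differential inequality. Over a short time step, a difference quotient of
a sorted constraint \emph{equals} a difference quotient of an active
smooth constraint. This gives the rate bounds. Applied at a single
instant, where the pivot is smallest, it also gives invariance. A short
compactness argument handles the QP. The proof carries over to nested
logic, for which~\cite{source} states a theorem and omits the proof. One
correction is needed: the rate bounds are printed in~\cite{source} for
$j\geq r$, but they hold for $j\leq r$ and can fail for $j>r$. We prove a
bound valid for every $j$.

The ingredients are classical, and our contribution is the short route
through them. The observation on active indices is basic to the theory of
piecewise differentiable functions~\cite[Ch.~4]{scholtes}. That a barrier
function must increase where it is negative is a familiar argument for
smooth functions; see~\cite{konda} and~\cite[Prop.~1]{matrix}. Our
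treatment of the QP specializes the standard stability argument for
parametric programs~\cite{hogan}.

\section{Background}

\subsection{Dynamics and invariance}

We study the system\footnote{We write $[p]=\{1,\dots,p\}$. The class $\Ke$
consists of the continuous, strictly increasing functions
$\alpha:(-b,a)\to\real$ with $\alpha(0)=0$, where $0<a,b\leq\infty$. An
inequality involving $\alpha$ includes the requirement that its argument
lie in the open interval $(-b,a)$.}:
\begin{equation}\label{eq:sys}
  \dot\bx=\bff(\bx)+\bg(\bx)\bu,
  \qquad \bx\in\real^n,\ \bu\in\real^m,
\end{equation}
where $\bff$ and $\bg$ are continuous. Under continuous feedback,
solutions are continuously differentiable, though not necessarily unique.
We use Peano's theorem with continuation~\cite[Ch.~II]{hartman}: a
continuous vector field on an open set $\Ec$ has, from each point of
$\Ec$, a solution that either exists for all $t\geq0$ or eventually leaves
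every compact subset of $\Ec$.

A set $\Cc$ is \emph{forward invariant} under a feedback if every
closed-loop solution starting in $\Cc$ stays in $\Cc$ while it exists. It
is \emph{control invariant} if, from each of its points, some input
produces a solution that stays in $\Cc$ for all $t\geq 0$ or until it
escapes to infinity.\footnote{Barrier conditions cannot exclude finite
escape: take $\dot x=x^2$, $\bg=0$, and the single constraint
$h_1\equiv1$. If $\Cc$ is compact, no escape is possible.}

\subsection{Combinatorial control barrier functions}

Let $h_1,\dots,h_p:\real^n\to\real$ be continuously differentiable
functions, called \emph{primitives}. The $j$-th largest of their values
is:
\begin{equation}\label{eq:sort}
  h_{(j)}(\bx)=\max_{S\subseteq[p],\,|S|=j}\ \min_{k\in S}\ h_k(\bx).
\end{equation}
Thus $h_{(j)}$ is continuous, and at each state it equals one of the
primitives. Given $r\in[p]$, the \emph{pivot} is $h=h_{(r)}$, and the
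closed set:
\begin{equation}\label{eq:set}
  \Cc=\{\bx\in\real^n \mid h(\bx)\geq0\}
\end{equation}
consists of the states where at least $r$ primitives are nonnegative.

Write $\dot h_k(\bx,\bu)=\frac{\partial h_k}{\partial\bx}(\bx)
(\bff(\bx)+\bg(\bx)\bu)$. For $\alpha\in\Ke$, the barrier conditions
of~\cite{source} are:
\begin{equation}\label{eq:bc}
  \dot h_k(\bx,\bu)\geq-\alpha\big(h(\bx)+|h_k(\bx)-h(\bx)|\big),
  \quad\forall k\in[p].
\end{equation}
Both sides are continuous in $(\bx,\bu)$ and affine in $\bu$. We call
$\bu$ \emph{feasible} at $\bx$ if~\eqref{eq:bc} holds, and \emph{strictly
feasible} if all $p$ inequalities are strict.

\begin{definition}\longthmtitle{Combinatorial CBF, \cite{source}}
\label{def:cbf}
The pivot $h$ is a \emph{combinatorial CBF} for~\eqref{eq:sys} if, for
some $\alpha\in\Ke$, every $\bx\in\Cc$ admits a strictly feasible input.
\end{definition}

With this $\alpha$ and a continuous nominal controller
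$\kd:\real^n\to\real^m$, the associated CBF-QP is:
\begin{equation}\label{eq:qp}
  \bk(\bx)=\argmin_{\bu\in\real^m}\ \|\bu-\kd(\bx)\|^2
  \quad\text{s.t. \eqref{eq:bc}}.
\end{equation}

\section{Combinatorial Safety via Difference Quotients}

We now state and prove~\cite[Thm.~1]{source}, with the index range
in~\eqref{eq:top} corrected.

\begin{theorem}\longthmtitle{Safety under $p$-choose-$r$ Constraints}
\label{thm:main}
Let $\bff$, $\bg$, $\kd$ be continuous, let $h_1,\dots,h_p$ be
continuously differentiable, and let $h=h_{(r)}$ define $\Cc$
by~\eqref{eq:set}.
\begin{enumerate}
\item[(a)] Let $\bk$ be a continuous controller such that $\bu=\bk(\bx)$
satisfies~\eqref{eq:bc} on a neighborhood $\Dc$ of $\Cc$. Then $\Cc$ is
forward invariant. Hence, along any solution starting in $\Cc$, at least
$r$ primitives are nonnegative at every time.

\item[(b)] Along any closed-loop solution of such a controller, at all but
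countably many times $t$ with $\bx(t)\in\Dc$:
\begin{equation}\label{eq:all}
  \tfrac{d}{dt}h_{(j)}\geq-\alpha\big(h+|h_{(j)}-h|\big),
  \quad\forall j\in[p],
\end{equation}
with all functions evaluated at $\bx(t)$. In particular:
\begin{equation}\label{eq:top}
  \tfrac{d}{dt}h_{(j)}\geq-\alpha\big(h_{(j)}\big),
  \quad\forall j\leq r.
\end{equation}

\item[(c)] If $h$ is a combinatorial CBF, then the CBF-QP~\eqref{eq:qp}
defines a continuous controller satisfying~\eqref{eq:bc} on an open
neighborhood of $\Cc$, and $\Cc$ is control invariant.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a closed-loop solution and $j\in[p]$, and put $y(t)=h_{(j)}(\bx(t))$
and $y_k(t)=h_k(\bx(t))$. Call $k$ \emph{active} at $t$ if $y_k(t)=y(t)$.
Some index is active at every time, and by continuity an index inactive at
$t$ is inactive near $t$. So for each $s\neq t$ close to $t$, some $k$ is
active at both $s$ and $t$, and for this $k$:
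\begin{equation}\label{eq:key}
  \frac{y(s)-y(t)}{s-t}=\frac{y_k(s)-y_k(t)}{s-t}.
\end{equation}
The index may depend on $s$, but there are only finitely many. Therefore,
whenever $\bx(t)\in\Dc$:
\begin{equation}\label{eq:slope}
\begin{aligned}
  \liminf_{s\to t}\frac{y(s)-y(t)}{s-t}
  &\geq\min_{k\text{ active at }t}\dot y_k(t)\\
  &\geq-\alpha\big(h+|y(t)-h|\big),
\end{aligned}
\end{equation}
by~\eqref{eq:bc}, where $h$ stands for $h(\bx(t))$.

\emph{(a)} Take $j=r$, so that the last term in~\eqref{eq:slope} is
$-\alpha(y(t))$. Suppose the solution starts in $\Cc$ and leaves it. It
lies in the closed set $\Cc$ up to and including the time
$\inf\{t\mid y(t)<0\}$, and so in $\Dc$ a little longer. Hence there is
$T$ with $\bx([0,T])\subset\Dc$ and $y(T)<0$. Let $t$ minimize $y$ on
$[0,T]$. Then $y(t)<0\leq y(0)$, so $t>0$. By minimality, the quotients
in~\eqref{eq:slope} are nonpositive for $s<t$. This contradicts
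$-\alpha(y(t))>0$.

\emph{(b)} If all indices active at $t$ have the same derivative
$\dot y_k(t)$, then $\dot y(t)$ exists by~\eqref{eq:key},
and~\eqref{eq:slope} gives~\eqref{eq:all}. Otherwise, one of the finitely
many functions $y_k-y_l$ vanishes at $t$ with nonzero derivative. Such
zeros of a function are isolated, so there are only countably many. For
$j\leq r$ we have $h_{(j)}\geq h$, and~\eqref{eq:all}
becomes~\eqref{eq:top}.

\emph{(c)} An input that is strictly feasible at a state remains so at
nearby states. Thus the set $\Ec\supset\Cc$ of states admitting such an
input is open. On $\Ec$, the feasible inputs form a nonempty closed convex
set, so~\eqref{eq:qp} has a unique minimizer. Let $\bx_i\to\bx$ in $\Ec$.
Any $\bv$ strictly feasible at $\bx$ is feasible at $\bx_i$ for large $i$,
and then:
\[
  \|\bk(\bx_i)-\kd(\bx_i)\|\leq\|\bv-\kd(\bx_i)\|.
\]
So the sequence $\bk(\bx_i)$ is bounded. Each of its cluster points $\bw$
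is feasible at $\bx$ and satisfies
$\|\bw-\kd(\bx)\|\leq\|\bv-\kd(\bx)\|$ for every such $\bv$. Replace $\bv$
by the strictly feasible input $\theta\bv+(1-\theta)\bk(\bx)$,
$0<\theta\leq1$, and let $\theta\to0$. This shows that $\bw$ is a
minimizer, so $\bw=\bk(\bx)$. Hence $\bk$ is continuous on $\Ec$.

Peano's theorem now provides a closed-loop solution from each point of
$\Cc$. By~(a) it stays in the closed set $\Cc\subset\Ec$, so it exists for
all time or escapes to infinity. The input $\bu(t)=\bk(\bx(t))$ therefore
shows control invariance.
\end{proof}

The proof of~(a) is short because~\eqref{eq:slope} holds at \emph{every}
time, including those where primitives tie. An inequality known only
almost everywhere could miss the minimizing instant, and it has to be
integrated, which calls for absolute continuity and a comparison argument.
Nor do we need to follow one primitive over an interval, as one can for
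conjunctions. That would be awkward for $r<p$, since a primitive below the
pivot need not satisfy $\dot h_k\geq-\alpha(h_k)$.

The conclusions are slightly sharper than those stated in~\cite{source}
for almost every time: the count in~(a) has no exceptional times, and the
bounds in~(b) have countably many. The next example explains the change of
index range.

\begin{example}\longthmtitle{Range of the Rate Bounds}
In~\cite{source}, the bound~\eqref{eq:top} is printed for $j\geq r$.
Consider $\dot x=u$ on $\real$ with $h_1=1+x$, $h_2=1-x$, $r=1$, and
$\alpha(s)=s$. Then $h=1+|x|$, and $u=0$ is strictly feasible on
$\Cc=\real$. For $\kd=0$ the CBF-QP returns $0$, so $x(t)\equiv2$ is a
solution. Along it $h_{(2)}\equiv-1$, and~\eqref{eq:top} with $j=2$ would
read $0\geq1$. The printed range is evidently a misprint, as the argument
in~\cite{source} uses $h_{(j)}\geq h$, which holds for $j\leq r$.

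For $j>r$, the valid bound is~\eqref{eq:all}. It cannot be improved in
general: for $\dot\bx=\bu$ in $\real^p$ with $h_k(\bx)=x_k$ and
$\alpha(s)=s$, the controller that meets~\eqref{eq:bc} with equality also
gives equality in~\eqref{eq:all}.~\hfill$\bullet$
\end{example}

\section{Extension to Nested Logic}

A \emph{nested composition} in the sense of~\cite{source} is built from
the primitives in finitely many levels. Each function on a level is a
sorted value~\eqref{eq:sort} of some functions on the level below, and the
pivot $h$ is the single function on the last level. The set $\Cc$, the
conditions~\eqref{eq:bc}, Definition~\ref{def:cbf}, and the CBF-QP are
then read with this $h$. Our argument does not depend on how $h$ was
built, so it yields~\cite[Thm.~2]{source} in the following form.

\begin{theorem}\longthmtitle{Safety under Nested Constraints}
\label{thm:nested}
Let $\bff$, $\bg$, $\kd$ be continuous, and let $h_1,\dots,h_p$ be
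continuously differentiable. Parts~(a) and~(c) of Theorem~\ref{thm:main},
without the count of nonnegative primitives, hold for every continuous
$h:\real^n\to\real$ such that:
\begin{equation}\label{eq:selection}
  h(\bx)\in\{h_1(\bx),\dots,h_p(\bx)\},\quad\forall\bx\in\real^n.
\end{equation}
In particular, they hold for every nested composition.
\end{theorem}

\begin{proof}
With $y(t)=h(\bx(t))$, the proofs of~\eqref{eq:slope}, (a), and~(c) use
nothing about $h$ beyond continuity and~\eqref{eq:selection}. The
primitives have both properties, and the operation~\eqref{eq:sort}
preserves them.
\end{proof}

\begin{remark}[Other Relaxations]
The proof of invariance uses~\eqref{eq:bc} only for indices with
$h_k(\bx)=h(\bx)$, where it reads $\dot h_k\geq-\alpha(h)$. The conditions
$\dot h_k\geq-\alpha(h_k)-\omega\rho(h_k-h)$ of~\cite{safespace}, in which
$\omega\geq0$ and $\rho(0)=0$, reduce to the same inequality for these
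indices. Hence the same proof gives forward invariance for any continuous
controller satisfying them on a neighborhood of $\Cc$.~\hfill$\bullet$
\end{remark}

\section{Conclusion}

We have proved the safety theorems for combinatorial CBFs by elementary
means, in their original setting and with the range of the rate bounds
corrected. The main step is that a continuous function which always equals
one of finitely many smooth functions locally inherits their difference
quotients. The rate bounds follow by taking a limit, and forward
invariance follows by looking at the instant where the pivot is smallest.

\end{document}
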